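\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\allowdisplaybreaks

\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{On the Limits of the Dimension Law for the\\ Entropy of a Random Geometric Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the entropy of a hard random geometric graph (RGG) is determined by the dimension of its domain. The graph $G_m$ joins those pairs among $m$ independent random points whose distance is at most a fixed range $r$. Vippathalla, Coon and Badiu proved that $H(G_m)\sim dm\log m$ on the $d$-dimensional torus for $r\le 1/4$, and conjectured a formula for the cube. We draw the points from an Ahlfors regular measure of dimension $s>1$ in $\R^d$. A range $r$ is \emph{admissible} if the sphere of radius $r$ about almost every point either misses the support or cuts it in dimension at least $s-1$. The \emph{dimension law} is the statement $H(G_m)=(sp+o(1))m\log m$, where $p$ is the probability that this sphere meets the support. We prove that the law holds for all such measures and almost all admissible ranges if and only if $s>d-2$. For $d\neq4$, it holds for all such measures and all admissible ranges if and only if, in addition, $s\ge (d+1)/2$. For $d=4$, the second question remains open when $2<s<5/2$. Below the thresholds, our examples include both too little entropy and too much. We also find the leading term of the entropy, at every fixed range, on the Sierpi\'nski carpet and on $[0,1]^d$ with $d\ge2$. The conjecture for the cube is true for $r\le\sqrt d/2$ and false for every $\sqrt d/2<r<\sqrt d$.
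\end{abstract}

\section{Introduction}\label{sec:introduction}
The nodes of a spatial network seldom fill a box evenly. They may lie along roads, on a surface, or in a region that is best described as a fractal, and random geometric graphs (RGGs) with self-similar node distributions have been studied for this reason \cite{dettmann}. The number of bits needed to store such a graph is, to within one bit on average, its Shannon entropy \cite{cover}. We would like to know which features of the node distribution determine this number.

For hard RGGs with a fixed connection range $r$, the known results point to the dimension. Warren's theorem shows that there are at most $m^{dm}2^{O(m)}$ geometric graphs on $m$ vertices in $\R^d$, and the exponent $dm$ is correct \cite{mcdiarmid,sauermann}. Vippathalla, Coon and Badiu \cite{vcb} showed that uniform points on the torus $\mathbb T^d$ attain it: $H(G_m)\sim dm\log m$ for $r\le1/4$. On $[0,1]^d$ they gave an upper bound, proved it tight for $d=1$, and conjectured that it is tight for all $d$. Later work gives explicit upper bounds for piecewise H\"older graphons \cite{loehde}. The influence of the domain has also been studied for soft RGGs \cite{baker}, whose entropy is of order $m^2$.

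Here we determine how far the principle of \cite{vcb} extends. Let the nodes be spread evenly over a set $K\subset\R^d$ of dimension $s>1$, in the sense of Ahlfors regularity. A node whose connection sphere misses $K$ can be moved slightly without changing the graph. A node whose sphere cuts $K$ in the expected dimension $s-1$ should be located by its edges to precision $1/m$, at a cost of $s\log m$ bits. If almost every node is of one of these two kinds, and $p$ is the probability of the second, we are led to the \emph{dimension law}
\begin{equation}\label{eq:law}
H(G_m)=(sp+o(1))\,m\log m .
\end{equation}
Our main result (Thm.~\ref{thm:main}) is that, for such ranges, \eqref{eq:law} is governed by two thresholds. If $s>d-2$, it holds for almost every $r$. If also $s\ge(d+1)/2$, it holds for every $r$. Examples show that the first statement is best possible for all $d$, and the second for all $d\ne4$. On the cube with $d\ge2$, the law disproves the conjecture of \cite{vcb} for every $\sqrt d/2<r<\sqrt d$ and supplies the correct constant.

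The main work is the lower bound. We start from the reduction in \cite{vcb} to the measure of the crescents between two balls. On a fractal a crescent can be empty, and a sphere may meet $K$ only along an equator, so the volume estimates of \cite{vcb} are not available. We replace them by a counting argument across scales. The exponent $(d+1)/2$ comes from an estimate of Falconer \cite{falconer}. The sets in our examples are variants of constructions of Lenz and of Mattila \cite{mattila87}, both described in \cite{iosevich}; our contribution there is the analysis of their entropy.

\section{Preliminaries}\label{sec:prelim}
Let $d\ge2$, and let $\mu$ be a probability measure on $\R^d$ with compact support $K$. We write $B(x;t)$ for the closed Euclidean ball and $\dim$ for Hausdorff dimension. Throughout, $\mu$ is \emph{$s$-regular} for some $1<s\le d$, which means that
\[
c\,t^s\le\mu(B(x;t))\le C\,t^s\qquad\text{for all } x\in K,\ 0<t\le1 .
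\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $m$ or on the scales $\delta,t,\tau$. Logarithms have base $2$.

Fix $r>0$, and let $X_0,X_1,\ldots$ be independent with law $\mu$. Let $E_{i,j}$ be the indicator of $|X_i-X_j|\le r$. The RGG $G_m$ is the graph on $\{1,\ldots,m\}$ with these edge indicators. We write $B_x=B(x;r)$, and $\Sigma_x(t)=\{y:\ ||y-x|-r|\le t\}$ for a shell around the sphere $\partial B_x$.

\subsection{Admissible ranges and the shell condition}
The sets of points whose spheres \emph{cut} and \emph{miss} the support are\footnote{Both are Borel. For $A$, this follows from the upper semicontinuity in $x$ of the Hausdorff contents of $K\cap\partial B_x$.}
\[
A=\{x\in K:\dim(K\cap\partial B_x)\ge s-1\},\qquad N=\{x\in K:K\cap\partial B_x=\emptyset\}.
\]
We put $p=1-\mu(N)$, and call $r$ \emph{admissible} if $\mu(A)=p$. As we shall see, every range is admissible on the cube. On a product $[0,1]\times Z$ with $Z$ regular, every $r\le1/2$ is admissible with $p=1$, because the projection of $K\cap\partial B_x$ contains a ball of $Z$.

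We say that $r$ satisfies the \emph{shell condition} if
\begin{equation}\label{eq:shell}
\int\mu(\Sigma_x(t))\,d\mu(x)=O(t^{1-\eta})\quad\text{as } t\to0,\ \text{for every }\eta>0 .
\end{equation}

\begin{lemma}\label{lem:shell}
The shell condition holds for Lebesgue almost every $r$. If $s\ge(d+1)/2$, it holds for every $r$.
\end{lemma}

The second assertion is essentially Falconer's estimate \cite{falconer}; for the endpoint, see \cite[Thm.~1.2]{oberlin}. Appendix~\ref{app:fourier} contains the short proof.

\subsection{Entropy of $G_m$}
A random node is adjacent to exactly one of two locations $x,x'$ with probability
\[
\rho(x,x')=\mu(B_x\triangle B_{x'}).
\]
This pseudometric is the neighbourhood distance of graph limit theory \cite{lovasz}. For $\gamma>0$, call a set $Y\subseteq K$ \emph{$\gamma$-resolved} if there is a constant $C$ such that, for all $\delta>0$, every subset of $Y$ of $\rho$-diameter at most $\delta$ has outer $\mu$-measure at most $C\delta^\gamma$. The set $Y$ need not be measurable. Finite unions of $\gamma$-resolved sets are $\gamma$-resolved. Let $\mathbf E_n=(E_{1,0},\ldots,E_{n,0})$ and $X^n=(X_1,\ldots,X_n)$.

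\begin{lemma}\label{lem:general}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $q$ is a Borel map on $K$ with finitely many values, then
\[
H(G_m\mid q(X_1),\ldots,q(X_m))\le m\,H(\mathbf E_{m-1}\mid X^{m-1},q(X_0)).
\]
\item[(b)] If countably many $\gamma$-resolved sets cover almost all of a Borel set $A'$, then $H(G_m)\ge(\gamma\mu(A')-o(1))m\log m$. If $K$ is $\gamma$-resolved, then $H(G_m)\ge\gamma m\log m-O(m)$.
\item[(c)] Suppose that for all $x\in K$ and $0<\delta\le1$ there are Borel sets $R$ and $\Delta$ with $\mu(R)\ge c\delta^\gamma$ and $\mu(\Delta)\le C\delta$, such that $K\cap(B_x\triangle B_{x'})\subseteq\Delta$ for every $x'\in R$. Then $H(G_m)\le\gamma m\log m+O(m)$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:general}. Part (b) is a localized form of the argument in \cite[Apps.~A and C]{vcb}, and part (a) is a standard inequality of Han type.

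\section{Entropy of an RGG}\label{sec:results}
\subsection{Regular measures}
We begin with bounds that do not assume admissibility. They coincide when $r$ is admissible.

\begin{theorem}\label{thm:bounds}
Let $\mu$ be $s$-regular on $\R^d$ with $s>1$, and let $r$ satisfy the shell condition. Then
\[
H(G_m)\le(sp+o(1))\,m\log m .
\]
If moreover $s>d-2$, then
\[
H(G_m)\ge(s\mu(A)-o(1))\,m\log m .
\]
\end{theorem}
\begin{proof}
The two bounds are proved in Sections~\ref{proof:upper} and \ref{proof:lower}.
\end{proof}

The hypothesis $s>d-2$ cannot be weakened. With two dimensions to spare, a node can carry a coordinate that no edge reveals.

\begin{theorem}\label{thm:deficit}
For every $1<s\le d-2$, there is an $s$-regular measure on $\R^d$ for which every $r\in(1/2,2)$ is admissible, $p\ge1-5|r^2-1|$, and
\[
H(G_m)\le\max\{1,s-1\}\,m\log m+O(m).
\]
In particular, \eqref{eq:law} fails for all $r$ in an open interval around $1$.
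\end{theorem}
\begin{proof}
The construction is in Section~\ref{proof:deficit}.
\end{proof}

The shell condition cannot be dropped either. Without it, the edges can locate a node much more precisely than $1/m$, and the entropy exceeds what the dimension predicts.

\begin{theorem}\label{thm:excess}
Let $d\in\{2,3\}$, $1<s<(d+1)/2$ and $r=1$. There is an $s$-regular measure on $\R^d$ with $A=K$ and
\[
\liminf_{m\to\infty}\frac{H(G_m)}{m\log m}>s .
\]
For $d=2$, this measure has
\[
H(G_m)=\Big(2-\frac1{2s-1}\Big)m\log m+O(m).
\]
\end{theorem}
\begin{proof}
The construction is in Section~\ref{proof:excess}.
\end{proof}

For instance, a planar set of dimension $5/4$ can give entropy $\frac43m\log m+O(m)$. By Lemma~\ref{lem:shell} and Thm.~\ref{thm:bounds}, a given measure can show such an excess only on a null set of ranges.

Lemma~\ref{lem:shell} and the three theorems together give our main result. For its second part, note that $s>d-2$ implies $s\ge(d+1)/2$ when $d\ge5$.

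\begin{theorem}\label{thm:main}
Let $d\ge2$ and $1<s\le d$.
\begin{enumerate}
\item[(a)] The law \eqref{eq:law} holds for every $s$-regular measure on $\R^d$ and almost every admissible range if and only if $s>d-2$.
\item[(b)] For $d\ne4$, it holds for every $s$-regular measure on $\R^d$ and every admissible range if and only if
\[
s\ge\tfrac32\ \ (d=2),\qquad s\ge2\ \ (d=3),\qquad s>d-2\ \ (d\ge5).
\]
For $d=4$, the condition $s\ge5/2$ is sufficient and $s>2$ is necessary.
\end{enumerate}
\end{theorem}

\subsection{$d$-dimensional unit cube $[0,1]^d$}
For $r>\sqrt d/2$, let $\beta(r)$ be the volume of the part of $[0,1]^d$ within distance $r-\sqrt d/2$ of its centre, and let $\beta(r)=0$ otherwise. It is proved in \cite[Thm.~1]{vcb} that $H(G_m)\le(1-\beta(r)+o(1))dm\log m$, and equality is conjectured there. The correct constant depends on the distance from $x$ to the farthest corner,
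\[
f(x)=\Big(\sum_{i=1}^d\big(\tfrac12+|x_i-\tfrac12|\big)^2\Big)^{1/2}.
\]

\begin{corollary}\label{cor:cube}
For uniform points in $[0,1]^d$, with $d\ge2$ and $0<r<\sqrt d$,
\[
H(G_m)\sim(1-\tilde\beta(r))\,dm\log m,\qquad\text{where }\ \tilde\beta(r)=\vol\{x\in[0,1]^d:f(x)<r\}.
\]
Moreover, $\tilde\beta(r)=\beta(r)=0$ for $r\le\sqrt d/2$, and $\tilde\beta(r)>\beta(r)$ for $\sqrt d/2<r<\sqrt d$.
\end{corollary}
\begin{proof}
If $f(x)<r$, then $x\in N$. If $f(x)>r$, then $\partial B_x$ meets the open cube by connectedness, so $x\in A$. As $\{f=r\}$ is null, $r$ is admissible, and Thm.~\ref{thm:main} applies with $s=d$.

Let $z=x-(\frac12,\ldots,\frac12)$. Then
\[
f(x)^2=|z|^2+\|z\|_1+d/4\le(|z|+\sqrt d/2)^2,
\]
with equality only on the diagonals. Thus $\{f\le r\}$ contains the ball that defines $\beta(r)$. For $\sqrt d/2<r<\sqrt d$, the boundary of this ball has a point in the open cube and off the diagonals. A whole neighbourhood of that point lies in $\{f<r\}$, which gives the strict inequality.
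\end{proof}

On the unit square with $r=1$, the coefficient of $m\log m$ is $2(\sqrt3-\pi/3)\approx1.370$. The conjectured value is about $1.461$.

\subsection{Sierpi\'nski carpet}
On a given fractal it can be hard to show that spheres cut in dimension $s-1$. When $s$ is large, a cruder estimate is enough.

\begin{theorem}\label{thm:weak}
Let $\mu$ be $s$-regular with $s>(d+1)/2$, and let $r>0$. Put $\kappa=\max\{(d-1)/2,\,d-2\}$ and $A^*=\{x\in K:\dim(K\cap\partial B_x)>\kappa\}$. Then
\[
H(G_m)\ge(s\mu(A^*)-o(1))\,m\log m .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:fourier}.
\end{proof}

\begin{corollary}\label{cor:carpet}
Let $\mu$ be the natural measure on the Sierpi\'nski carpet in $[0,1]^2$. For every $r>0$, the law \eqref{eq:law} holds with $s=\log_38$ and $p=\mu\{f>r\}$.
\end{corollary}
\begin{proof}
Here $s>3/2$, so the shell condition holds, and lines and circles are $\mu$-null. Points with $f(x)<r$ lie in $N$. By Thms.~\ref{thm:bounds} and \ref{thm:weak}, it suffices to show that almost every $x$ with $f(x)>r$ lies in $A^*$.

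The boundaries of the retained squares of any level form a connected set containing the four corners. Taking a fine level, we see that $\partial B_x$ meets a side of a retained square. Unless $x$ lies on one of countably many lines and circles, it does so transversally and away from the vertices. Say that the side is vertical. The circle then enters the square as a graph over a horizontal interval ending at that side. Inside the square, the carpet contains all vertical segments over a scaled middle-thirds Cantor set. Hence the horizontal projection of $K\cap\partial B_x$ contains a smaller copy of this set, whose dimension is $\log_32>1/2$.
\end{proof}

\subsection{Structural Entropy of an RGG}
Let $S_m$ be the isomorphism class of $G_m$. A lower bound on $H(S_m)$ for the torus is given in \cite[Cor.~1]{vcb}. In our setting the leading term can be identified.

\begin{corollary}\label{cor:structure}
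If the shell condition and \eqref{eq:law} both hold, then
\[
H(S_m)=((s-1)p+o(1))\,m\log m .
\]
In particular, this holds in the settings of Corollaries~\ref{cor:cube} and \ref{cor:carpet}.
\end{corollary}
\begin{proof}
The proof is in Section~\ref{proof:structure}.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:bounds}: Upper bound}\label{proof:upper}
We quantize the locations, as in \cite[Thm.~D.5]{janson}, but let the precision depend on the node. Let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. Let $T$ be the least nonnegative integer with
\[
\sqrt d\,2^{-T}<\min_{1\le i<m}\big||X_i-X_0|-r\big|.
\]
Then $Q_T(X_0)$ and $X^{m-1}$ determine $\mathbf E_{m-1}$. By \eqref{eq:shell} and a union bound, $\pr(T>l)\le C_\eta m2^{-(1-\eta)l}$ for every $\eta>0$. Hence $\ex(T-\log m)^+=o(\log m)$. In particular $\ex T=O(\log m)$, and so $H(T)=O(\log\log m)$.

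If $X_0\in N$, then $\partial B_{X_0}$ is at positive distance from $K$. In that case $T$ is bounded by a finite function of $X_0$ that does not depend on $m$. Dominated convergence gives $\ex[\min\{T,\log m\}\mathbf 1_N(X_0)]=o(\log m)$. Therefore, uniformly in $0\le j\le\log m$,
\[
\ex(T-j)^+\le p(\log m-j)+o(\log m).
\]
By regularity, there are at most $C2^{s(T-j)^+}$ possibilities for $Q_T(X_0)$ once $T$ and $Q_j(X_0)$ are known. Lemma~\ref{lem:general}(a) now yields
\begin{align}
H(G_m\mid Q_j(X_1),\ldots,Q_j(X_m))&\le m\big(H(T)+s\,\ex(T-j)^++C\big)\nonumber\\
&\le sp\,m(\log m-j)+o(m\log m).\label{eq:conditional}
\end{align}
The upper bound follows from the case $j=0$, since $H(Q_0(X_1))=O(1)$.

\subsection{Proof of Theorem~\ref{thm:bounds}: Lower bound}\label{proof:lower}
Fix an integer $J\ge9d$ and put $\varepsilon=1/J$. As $s>\max\{1,d-2\}$, we can choose $0<\eta\le\varepsilon^2$ so small that $\sigma=s-1-\eta$ satisfies
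\begin{equation}\label{eq:parameters}
\sigma>0\qquad\text{and}\qquad\varepsilon(\sigma-d+3)>6\eta .
\end{equation}
We will cover almost all of $A$ by countably many $(s-9d\varepsilon)$-resolved sets. The bound then follows from Lemma~\ref{lem:general}(b) on letting $J\to\infty$.

For almost every $x\in A$ there exist an integer $L$, a linear subspace $V_x$ of dimension $k\in\{d-1,d\}$ with $k\ge2$, and probability measures $\nu_x^1,\ldots,\nu_x^k$ with supports $F_x^i\subseteq K\cap\partial B_x\cap(x+V_x)$, such that
\begin{align}
\mu(\Sigma_x(t))&\le Lt^{1-\eta}&&\text{for all } t>0,\label{eq:P1}\\
\nu_x^i(B(y;t))&\le Lt^{\sigma}&&\text{for all } i,\ y\in\R^d,\ t>0,\label{eq:P2}\\
|P_xv|&\le L\max_{i\le k}|(z_i-x)\cdot v|&&\text{for all } v\in\R^d,\ z_i\in F_x^i.\label{eq:P3}
\end{align}
Here $P_x$ is the orthogonal projection onto $V_x$.

Indeed, \eqref{eq:P1} follows from \eqref{eq:shell} with $\eta/2$, by Markov's inequality and the Borel--Cantelli lemma along dyadic $t$. Since $\dim(K\cap\partial B_x)>\sigma$, Frostman's lemma \cite[Ch.~2]{mattilabook} gives a probability measure $\nu$ with support $F\subseteq K\cap\partial B_x$ and $\nu(B(y;t))=O(t^\sigma)$ uniformly in $y$. Let $V_x$ be the span of $F-x$. Then $F$ lies in a $(k-1)$-sphere, so $k-1\ge\sigma>\max\{0,d-3\}$. Choose $y_1,\ldots,y_k\in F$ such that the vectors $y_i-x$ form a basis of $V_x$. Let $\nu_x^i$ be the normalized restriction of $\nu$ to a sufficiently small ball about $y_i$. This gives \eqref{eq:P2} and \eqref{eq:P3} for large $L$.

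Fix $L$ and $k$, and let $Y$ be the set of points with these two parameters. We show that $Y$ is $(s-9d\varepsilon)$-resolved. Constants may now depend on $L,J,\eta$, and it suffices to consider small $\delta$.

Write $F^{(\tau)}$ for the open $\tau$-neighbourhood of a set $F$. For $x\in Y$, a Borel set $F\subseteq F_x^i$ and $0<\tau\le1$, we have
\begin{equation}\label{eq:thicken}
\nu_x^i(F)\le C\tau^{-1-\eta}\mu(F^{(\tau)}).
\end{equation}
To see this, take a maximal $\tau$-separated subset of $F$. If it has $n$ points, then $\nu_x^i(F)\le nL\tau^\sigma$ and $\mu(F^{(\tau)})\ge cn\tau^s$.

In the next two lemmas, $W\subseteq Y$ is a nonempty finite set of $\rho$-diameter at most $\delta$ and Euclidean diameter at most $t$, where $\delta^{1-\varepsilon}\le t\le1$. We put
\[
\tau=\max\{t^2,\delta^{1-\varepsilon}\}\le t .
\]
The idea of the first lemma is that, inside a cube of diameter $t$, the spheres about the points of $W$ are almost parallel. A point of $K$ on a sphere in the middle of this stack forces mass into the crescent between an outer and an inner ball.

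\begin{lemma}\label{lem:slab}
Let $1\le i\le k$. There is $W'\subseteq W$ with $|W'|\ge\delta^{3\eta}|W|$ such that every $x\in W'$ has a point $z\in F_x^i$ with
\[
|(z-x)\cdot(x'-x)|\le C\tau\qquad\text{for all } x'\in W'.
\]
\end{lemma}
\begin{proof}
We drop the index $i$ and fix $x_0\in W$. All the sets $F_x$, $x\in W$, lie in $K\cap\Sigma_{x_0}(t)$. Partition $\R^d$ into congruent cubes of diameter $t$. Let $\mathcal Q$ be the family of cubes meeting $K\cap\Sigma_{x_0}(t)$, and choose a point $y_Q$ of this set in each $Q\in\mathcal Q$. The balls $B(y_Q;t)$ have bounded overlap and lie in $\Sigma_{x_0}(2t)$. Thus \eqref{eq:P1} gives $|\mathcal Q|\le Ct^{1-\eta-s}$.

Put $\phi_Q(x)=|x-y_Q|^2$ and $W_Q=\{x\in W:F_x\cap Q\ne\emptyset\}$. For $x,x'\in W$ and $|y-y_Q|\le2t$,
\begin{equation}\label{eq:parallel}
\Big||y-x'|^2-|y-x|^2-\big(\phi_Q(x')-\phi_Q(x)\big)\Big|=2|(y-y_Q)\cdot(x'-x)|\le4\tau .
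\end{equation}
Let $D=(2r+5)\tau$ and $n=\delta^{3\eta}|W|$. Suppose that, for some $Q$, at least $n$ points of $W_Q$ have their $\phi_Q$-values in one closed interval of length $D$. These points form the required set $W'$. For if $x,x'\in W'$ and $z\in F_x\cap Q$, then by \eqref{eq:parallel},
\[
2|(z-x)\cdot(x'-x)|\le\big||z-x'|^2-|z-x|^2\big|+|x'-x|^2\le D+5\tau .
\]

Suppose now that there is no such $Q$. Call $x\in W_Q$ \emph{central in $Q$} if $W_Q$ has at least $n$ points $x'$ and at least $n$ points $x''$ with
\begin{equation}\label{eq:between}
\phi_Q(x')+D<\phi_Q(x)<\phi_Q(x'')-D .
\end{equation}
Sort $W_Q$ by $\phi_Q$. By our supposition, every point whose rank from each end is at least $2n$ is central. So at most $4n$ points of $W_Q$ are not central. In the sum
\begin{equation}\label{eq:total}
|W|=\sum_{Q\in\mathcal Q}\ \sum_{x\in W_Q}\nu_x(Q),
\end{equation}
the noncentral terms therefore contribute at most
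\[
4n|\mathcal Q|Lt^\sigma\le Cnt^{-2\eta}\le C\delta^\eta|W| .
\]

To bound the central terms, fix $x,x',x''\in W$. Let $F$ be the union of the sets $F_x\cap Q$ over all $Q$ satisfying \eqref{eq:between}. If $y\in F^{(\tau)}$, then $||y-x|^2-r^2|\le(2r+1)\tau$, and $|y-y_Q|\le2t$ for one of these cubes. By \eqref{eq:parallel} and \eqref{eq:between}, $|y-x'|<r<|y-x''|$. Hence $F^{(\tau)}\subseteq B_{x'}\setminus B_{x''}$, a set of measure at most $\delta$. Since $\varepsilon\ge8\eta$, \eqref{eq:thicken} gives
\[
\nu_x(F)\le C\delta\tau^{-1-\eta}\le C\delta^{\varepsilon-\eta}\le C\delta^{7\eta}.
\]
Summing over all triples counts each central term of \eqref{eq:total} at least $n^2$ times. So these terms contribute at most $Cn^{-2}|W|^3\delta^{7\eta}=C\delta^\eta|W|$. Altogether $|W|\le C\delta^\eta|W|$, which is false for small $\delta$.
\end{proof}

Lemma~\ref{lem:slab} controls the directions in $V_x$. When $k=d-1$, one direction remains. Moving $x$ in that direction moves the set $F_x^1$ without taking it out of a thin shell, and the shell has no room for many such sets.

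\begin{lemma}\label{lem:contract}
There is a subset of $W$ with at least $\delta^{3d\eta}|W|$ points and Euclidean diameter at most $2\tau\delta^{-\varepsilon}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:slab} for $i=1,\ldots,k$ in turn. By \eqref{eq:P3}, we obtain $W'\subseteq W$ with $|W'|\ge\delta^{3k\eta}|W|$ and
\begin{equation}\label{eq:tube}
|P_x(x'-x)|\le C\tau\qquad\text{for all } x,x'\in W'.
\end{equation}
If $k=d$, we are done. Let $k=d-1$, so that $d\ge3$, and put $\omega=\delta^\varepsilon$ and $M=\lceil\delta^{-3\eta}\rceil$. We claim that $W'$ does not contain points $x_1,\ldots,x_M$ at mutual distances at least $\tau/\omega$. It follows that at most $\delta^{-3\eta}$ balls of radius $\tau/\omega$ cover $W'$, and one of them gives the required subset.

Suppose that such points exist. Write $F_i$, $\nu_i$, $V_i$, $P_i$ for $F^1_{x_i}$, $\nu^1_{x_i}$, $V_{x_i}$, $P_{x_i}$, and let $e_i$ be a unit normal to $V_i$. Fix $i\ne j$ and put $v=x_i-x_j$. By \eqref{eq:tube}, $|P_jv|\le C\omega|v|$, so $|e_j\cdot v|\ge|v|/2$. If $z\in F_i$ is within distance $2\tau$ of $F_j\subseteq x_j+V_j$, then
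\begin{equation}\label{eq:overlap}
|P_ie_j\cdot(z-x_i)+e_j\cdot v|=|e_j\cdot(z-x_j)|\le2\tau .
\end{equation}
As $2\tau\le2\omega|v|\le|v|/4$, the existence of such a $z$ implies $r|P_ie_j|\ge|v|/4$. By \eqref{eq:overlap}, all such $z$ then lie in a slab of $x_i+V_i$ of width at most $16r\omega$.

The part of the $(d-2)$-sphere $\partial B_{x_i}\cap(x_i+V_i)$ inside this slab is within distance $C\sqrt\omega$ of a $(d-3)$-sphere of radius at most $r$. It is therefore covered by $C\omega^{-(d-3)/2}$ balls of radius $\sqrt\omega$. By \eqref{eq:P2}, its $\nu_i$-measure is at most $C\omega^{(\sigma-d+3)/2}$. By \eqref{eq:parameters}, this is less than $1/(2M)$ for small $\delta$.

Consequently, the points of $F_i$ at distance more than $2\tau$ from all the other $F_j$ have $\nu_i$-measure at least $1/2$. The $\tau$-neighbourhoods of these $M$ sets are disjoint. By \eqref{eq:thicken}, each has $\mu$-measure at least $c\tau^{1+\eta}$. They all lie in $\Sigma_{x_1}(C\tau)$, because for $z\in F_i$,
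\[
\big||z-x_1|^2-r^2\big|\le2r|P_i(x_1-x_i)|+t^2\le C\tau .
\]
Now \eqref{eq:P1} gives $M\le C\tau^{-2\eta}\le C\delta^{-2\eta}$, contradicting the choice of $M$.
\end{proof}

To finish, let $W\subseteq Y$ be any finite set of $\rho$-diameter at most $\delta$. Since $K$ is bounded, $W$ has a subset with at least $c\delta^{3d\varepsilon}|W|$ points and Euclidean diameter at most $\delta^{3\varepsilon}$. Apply Lemma~\ref{lem:contract} successively with $t=\delta^{j\varepsilon}$ for $j=3,\ldots,J-4$. This is possible because
\[
2\tau\delta^{-\varepsilon}=2\max\{\delta^{(2j-1)\varepsilon},\delta^{(J-2)\varepsilon}\}\le\delta^{(j+1)\varepsilon}.
\]
We reach a subset of diameter at most $\delta^{1-3\varepsilon}$ with at least $c\delta^{3d\varepsilon+3dJ\eta}|W|\ge c\delta^{6d\varepsilon}|W|$ points. If the mutual distances in $W$ exceed $\delta^{1-3\varepsilon}$, this subset is a single point, and so $|W|\le C\delta^{-6d\varepsilon}$.

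Thus every subset of $Y$ of $\rho$-diameter at most $\delta$ is covered by $C\delta^{-6d\varepsilon}$ balls of radius $\delta^{1-3\varepsilon}$. Its outer measure is at most $C\delta^{s-9d\varepsilon}$, as required.

\subsection{Proof of Theorem~\ref{thm:deficit}: Too little entropy}\label{proof:deficit}
We thicken Lenz's two orthogonal circles. Put $a=\min\{1,s-1\}$ and $I=[0.4,0.6]$. Let $\Phi\subseteq[0,0.1]$ carry an $a$-regular measure. Let $Z\subset\R^{d-4}$ have diameter at most $0.1$ and carry an $(s-1-a)$-regular measure. For $s\le2$, the set $Z$ is a point. Otherwise we can take a product of Cantor sets or intervals, since $s-2\le d-4$. On $I\times\Phi\times Z$ define the bi-Lipschitz maps
\[
g_1(u,\varphi,z)=(\sqrt u\cos\varphi,\sqrt u\sin\varphi,0,0,z),\qquad
g_2(u,\varphi,z)=(0,0,\sqrt u\cos\varphi,\sqrt u\sin\varphi,z).
\]
Let $\mu$ be the average of the two images of the product measure, with $u$ uniform on $I$. It is $s$-regular. Each image has diameter less than $1/2<r$, and
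\begin{equation}\label{eq:lenz}
|g_1(u,\varphi,z)-g_2(u',\varphi',z')|^2=u+u'+|z-z'|^2 .
\end{equation}

By symmetry, consider $x=g_1(u,\varphi,z)$. Put $b=\max_{z'\in Z}|z-z'|^2\le0.01$. If $u$ lies outside $[r^2-0.6-b,\ r^2-0.4]$, then $x\in N$. If $u$ lies in the interior of this interval, then $r^2-u-|z-z'|^2\in I$ for all $z'$ in a nonempty relatively open set $Z'\subseteq Z$. In that case a Lipschitz image of $K\cap\partial B_x$ contains $\Phi\times Z'$, so $x\in A$. Hence $r$ is admissible and $p\ge1-5|r^2-1|$.

Let $R$ consist of the points $g_1(u'',\varphi'',z'')$ with $|u''-u|\le\delta$, $|z''-z|\le\delta$ and $\varphi''$ arbitrary. Then $\mu(R)\ge c\delta^{s-a}$. Let $\Delta$ consist of the points $g_2(u',\varphi',z')$ at which \eqref{eq:lenz} is within $2\delta$ of $r^2$. It contains $K\cap(B_x\triangle B_{x'})$ for all $x'\in R$, and integrating over $u'$ gives $\mu(\Delta)\le C\delta$. Lemma~\ref{lem:general}(c), with $\gamma=s-a=\max\{1,s-1\}$, completes the proof.

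\subsection{Proof of Theorem~\ref{thm:excess}: Too much entropy}\label{proof:excess}
Following Mattila, we place the nodes on a Cantor family of parallel segments, arranged so that every connection sphere is tangent to one of them. For $d=2$, put $a=s-1$ and $b=0$. For $d=3$, choose $0<a<\min\{s-1,2-s\}$ and put $b=s-1-a$. In both cases,
\[
\theta:=a+\frac{1+b}2\in\Big(\frac12,1\Big),\qquad\gamma:=1+b+\frac a\theta>s .
\]
Let $\mathcal C_a$ be the symmetric two-piece self-similar Cantor set of dimension $a$ with convex hull $[0,1/4]$. Put $Z_0=\mathcal C_a$ for $d=2$, and $Z_0=\mathcal C_b\times\mathcal C_a$ for $d=3$. Let $Z$ be the union of $Z_0$ and its translate by $1$ in the last coordinate. Let $\lambda$ be the natural probability measure on $Z$, with mass $1/2$ on each copy. Take $K=[0,4]\times Z$, and let $\mu$ be the product of the uniform measure and $\lambda$. This measure is $s$-regular.

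By the two mirror symmetries of $K$, it suffices to study points $x=(u,z)$ of $K_0=[0,2]\times Z_0$. The ball $B_x$ meets the line $\R\times\{w\}$ in the chord with endpoints $u\pm g(w-z)$, if at all, where $g(w)=\sqrt{(1-|w|^2)^+}$. For $w\in Z_0$ we have $g(w-z)>0.9$, and the right endpoint lies in $[0,3]$. So the projection of $K\cap\partial B_x$ contains $Z_0$, and $A=K$.

\emph{Lower bound.} Let $x$ and $x'=x+v$ lie in $K_0$, where $v=(v_1,\bar v)$ is small. On each line with $w\in Z_0$, the open segment between the two right endpoints belongs to $B_x\triangle B_{x'}$. By Taylor's formula,
\[
\rho(x,x')\ge\frac14\int_{Z_0}\Big|v_1+\frac{\bar v\cdot(w-z)}{g(w-z)}\Big|\,d\lambda(w)-C|v|^2 .
\]
If the integral vanishes, then its integrand vanishes on $Z_0$. Taking $w=z$ gives $v_1=0$, and then $\bar v=0$ because $Z_0-z$ spans $\R^{d-1}$. By continuity in $(z,v)$, compactness and homogeneity,
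\begin{equation}\label{eq:transversal}
\rho(x,x')\ge c|v|\qquad\text{whenever }|v|\le c .
\end{equation}

The tangency gives a stronger bound in the last coordinate. With $h=|v_d|$, we claim that
\begin{equation}\label{eq:tangent}
\rho(x,x')\ge ch^\theta\qquad\text{whenever }|v|\le c .
\end{equation}
If $|v|\ge\sqrt h/4$, this follows from \eqref{eq:transversal}, as $\theta>1/2$. Otherwise, exchange $x$ and $x'$ if necessary so that $v_d=h$. Consider the box of points $y=x+(\xi,1+\zeta)$ with $\xi\in\R^{d-1}$ and
\[
\sqrt h/4\le\xi_1\le\sqrt h/2,\qquad|\xi_2|\le\sqrt h/4\ \ (\text{if } d=3),\qquad|\zeta|\le h/64 .
\]
Since $h\le1/4$, these points satisfy
\[
|y-x|^2\ge1+\frac h{16}-\frac h{32}>1,\qquad|y-x'|^2\le h+\Big(1-\frac{63h}{64}\Big)^2<1 .
\]
The point $x+(0,\ldots,0,1)$ belongs to $K$, so the box has measure at least $ch^{1/2}h^{b/2}h^a=ch^\theta$. This proves \eqref{eq:tangent}.

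By \eqref{eq:transversal} and \eqref{eq:tangent}, a subset of $K_0$ of small Euclidean diameter and of $\rho$-diameter at most $\delta$ lies in a box whose last side is $C\delta^{1/\theta}$ and whose other sides are $C\delta$. This box has measure at most $C\delta^\gamma$. Hence $K$ is a finite union of $\gamma$-resolved sets, and Lemma~\ref{lem:general}(b) gives $H(G_m)\ge\gamma m\log m-O(m)$.

\emph{Upper bound for $d=2$.} Here $a<1/2$, $\theta=a+1/2$ and $\gamma=2-1/(2s-1)$. Put $h=\delta^{1/\theta}$ and
\[
R=\{(u',z')\in K:\ |u'-u|\le\delta,\ |z'-z|\le h\},
\]
so that $\mu(R)\ge c\delta^\gamma$. Let $\Delta$ be the union of the balls $B_{x'}$, $x'\in R$, minus their intersection. On the line $\R\times\{w\}$, its length is at most $4\delta$ plus twice the oscillation of $g$ on $[w-z-h,w-z+h]$. This oscillation is at most $Ch/\sqrt{h+\ell(w)}$, where $\ell(w)$ is the distance from $w$ to $\{z-1,z+1\}$. Since $\lambda\{\ell\le t\}\le Ct^a$,
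\[
\mu(\Delta)\le\delta+C\sum_{j\ge0}(2^jh)^a\,2^{-j/2}\sqrt h\le\delta+Ch^\theta\le C\delta .
\]
Lemma~\ref{lem:general}(c) gives the matching bound.

\subsection{Proof of Corollary~\ref{cor:structure}: Structural entropy}\label{proof:structure}
Take $j=\lfloor(\log m)/s\rfloor$. Then $O(m)$ dyadic cubes of side $2^{-j}$ meet $K$, so the vector of their occupation numbers has $2^{O(m)}$ possible values. The conditional law of $S_m$ given $Q_j(X_1),\ldots,Q_j(X_m)$ depends only on this vector. By \eqref{eq:conditional},
\[
H(S_m)\le O(m)+H(G_m\mid Q_j(X_1),\ldots,Q_j(X_m))\le((s-1)p+o(1))\,m\log m .
\]

For the lower bound, note that $x\mapsto K\cap B_x$ is locally constant on $N$, and so takes countably many values there. Given $\eta>0$, choose finitely many of its level sets $N_1,\ldots,N_L\subseteq N$ with total measure at least $1-p-\eta$. Exchanging two nodes in the same $N_l$ is an automorphism of $G_m$. If $N_l$ contains $n_l$ nodes and $n=\sum_ln_l$, the structure $S_m$ therefore has at most $m!/\prod_ln_l!\le m^{m-n}L^m$ labellings. Thus
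\[
H(G_m\mid S_m)\le(p+\eta)\,m\log m+m\log L .
\]
The claim follows from \eqref{eq:law} and $H(S_m)=H(G_m)-H(G_m\mid S_m)$.

\section{Conclusion}\label{sec:conclusion}
For regular measures of dimension $s>1$ and admissible ranges, we found when the entropy of a hard RGG follows the dimension law. The condition is $s>d-2$ if a null set of ranges may be discarded. If no range may be discarded and $d\ne4$, one must also require $s\ge(d+1)/2$. The law gives the leading term on the cube at all fixed ranges, and it shows that the bound of \cite{vcb} is not tight when $d\ge2$ and $\sqrt d/2<r<\sqrt d$.

Two questions remain. The first is the case $d=4$, $2<s<5/2$ of Thm.~\ref{thm:main}(b). By Thm.~\ref{thm:bounds}, a counterexample there must violate Falconer's shell estimate, and Mattila's construction does not reach this range \cite{iosevich}. The second concerns ranges that are not admissible, where a positive fraction of the spheres meet the support in dimension less than $s-1$. For these, Thms.~\ref{thm:bounds} and \ref{thm:weak} in general give only bounds on the leading coefficient.

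\begin{thebibliography}{99}

\bibitem{dettmann}
C.~P. Dettmann, ``Isolation and connectivity in random geometric graphs with self-similar intensity measures,'' arXiv:1710.11043, 2017.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{mcdiarmid}
C.~McDiarmid and T.~M\"uller, ``The number of disk graphs,'' \emph{European J. Combin.}, vol.~35, pp. 413--431, 2014.

\bibitem{sauermann}
L.~Sauermann, ``On the speed of algebraically defined graph classes,'' \emph{Adv. Math.}, vol.~380, 107593, 2021.

\bibitem{vcb}
P.~K. Vippathalla, J.~P. Coon, and M.-A. Badiu, ``On the entropy of a random geometric graph,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2026; arXiv:2601.10778.

\bibitem{loehde}
C.~Loehde-Woolard and F.~G. Meyer, ``Explicit bounds on the entropy of piecewise H\"older graphon models,'' arXiv:2608.26501, 2026.

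\bibitem{baker}
O.~Baker and C.~P. Dettmann, ``Entropy of soft random geometric graphs in general geometries,'' arXiv:2601.15194, 2026.

\bibitem{falconer}
K.~J. Falconer, ``On the Hausdorff dimensions of distance sets,'' \emph{Mathematika}, vol.~32, pp. 206--212, 1985.

\bibitem{mattila87}
P.~Mattila, ``Spherical averages of Fourier transforms of measures with finite energy; dimension of intersections and distance sets,'' \emph{Mathematika}, vol.~34, pp. 207--228, 1987.

\bibitem{iosevich}
A.~Iosevich and S.~Senger, ``Sharpness of Falconer's estimate in continuous and arithmetic settings, geometric incidence theorems and distribution of lattice points in convex domains,'' arXiv:1006.1397, 2010.

\bibitem{oberlin}
D.~Oberlin and R.~Oberlin, ``Unit distance problems,'' arXiv:1209.6537, 2012.

\bibitem{lovasz}
L.~Lov\'asz, \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

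\bibitem{janson}
S.~Janson, \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}. New York J. Math. Monographs, vol.~4, 2013.

\bibitem{mattilabook}
P.~Mattila, \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge University Press, 2015.

\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:general}: General bounds on the entropy}\label{app:general}
(a) Condition on $q(X_1),\ldots,q(X_m)$, which leaves the locations independent. Let $X_{-i}$ denote all locations in $X^m$ other than $X_i$. By independence,
\[
I(G_m;X_i\mid X^{i-1})\le I(G_m,X_{i+1},\ldots,X_m;X_i\mid X^{i-1})=I(G_m;X_i\mid X_{-i})=H(G_m\mid X_{-i}).
\]
The left-hand sides sum to the conditional entropy of $G_m$. Given $X_{-i}$, only the edges at vertex $i$ are unknown. Averaging over the conditioning and using symmetry gives (a).

For the other two parts, let $\mathcal R_n(x)$ be the set of locations with the same adjacencies to $X_1,\ldots,X_n$ as $x$, and put
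\[
a_n=H(\mathbf E_n\mid X^n)=\int\ex\big[-\log\mu(\mathcal R_n(x))\big]\,d\mu(x).
\]
Since $X^n$ determines $G_n$, we have $H(G_{n+1})-H(G_n)=H(G_{n+1}\mid G_n)\ge a_n$. Together with (a) for constant $q$, this gives
\begin{equation}\label{eq:sandwich}
\sum_{n=1}^{m-1}a_n\le H(G_m)\le m\,a_{m-1}.
\end{equation}

(b) Let $Y$ be $\gamma$-resolved. Take a Borel hull $\tilde Y\supseteq Y$, so that $\mu(\tilde Y\cap U)$ equals the outer measure of $Y\cap U$ for every Borel set $U$. Then $\mu\{x'\in\tilde Y:\rho(x,x')\le\delta\}\le C\delta^\gamma$ for every $x$. Hence
\[
\ex\,\mu(\mathcal R_n(x)\cap\tilde Y)=\int_{\tilde Y}(1-\rho(x,x'))^n\,d\mu(x')\le C\int_0^\infty ne^{-n\delta}\delta^\gamma\,d\delta\le Cn^{-\gamma}.
\]
By Jensen's inequality,
\[
a_n+1\ge H(\mathbf E_n,\mathbf 1_{\tilde Y}(X_0)\mid X^n)\ge\int_{\tilde Y}\ex\big[-\log\mu(\mathcal R_n(x)\cap\tilde Y)\big]\,d\mu(x)\ge\gamma\mu(\tilde Y)\log n-C .
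\]
Now \eqref{eq:sandwich} gives $H(G_m)\ge\gamma\mu(\tilde Y)m\log m-O(m)$. Taking $Y=K$ proves the second assertion. For the first, take larger and larger finite unions of the covering sets, and use the continuity of outer measure along increasing unions.

(c) If none of $X_1,\ldots,X_n$ falls in $\Delta$, then $R\subseteq\mathcal R_n(x)$. So $\pr(\mu(\mathcal R_n(x))<c\delta^\gamma)\le Cn\delta$. Putting $\delta=2^{-u}/n$ and integrating over $u\ge0$ gives $a_n\le\gamma\log n+C$. The claim follows from \eqref{eq:sandwich}.

\section{Proofs of Lemma~\ref{lem:shell} and Theorem~\ref{thm:weak}: Fourier estimates}\label{app:fourier}
We use the following standard facts \cite[Ch.~3]{mattilabook}. Let $\lambda_w$ be surface measure on $\partial B(0;w)$, and write $\langle\xi\rangle=1+|\xi|$. For $r/2\le w\le2r$, the decay of Bessel functions gives
\begin{equation}\label{eq:decay}
|\widehat{\lambda_w}(\xi)|\le C\langle\xi\rangle^{-\frac{d-1}2},\qquad
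|\partial_w\widehat{\lambda_w}(\xi)|\le C\langle\xi\rangle^{1-\frac{d-1}2},\qquad
|\widehat{\mathbf 1_{B(0;w)}}(\xi)|\le C\langle\xi\rangle^{-\frac{d+1}2}.
\end{equation}
For a finite compactly supported measure $\nu$ and $0<u<d$, the integral $\int|\hat\nu(\xi)|^2|\xi|^{u-d}d\xi$ is a constant multiple of the energy $\iint|x-y|^{-u}d\nu(x)\,d\nu(y)$. The energy of $\mu$ is finite for $u<s$, and it bounds the energy of every restriction of $\mu$. By Fourier inversion and the Cauchy--Schwarz inequality, for smooth compactly supported $g$ and Borel sets $U,U'$,
\begin{equation}\label{eq:bilinear}
\Big|\int_{U'}\int_Ug(x-y)\,d\mu(y)\,d\mu(x)\Big|\le C_u\sup_\xi\,\langle\xi\rangle^{d-u}|\hat g(\xi)|\qquad(0<u<s).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
The distribution function of $|X_1-X_2|$ has a finite derivative at almost every $r$, which proves the first assertion. For the second, let $g$ be the convolution of $\mathbf 1_{\Sigma_0(2t)}$ with a smooth probability density supported in $B(0;t)$. Then $g\ge\mathbf 1_{\Sigma_0(t)}$. For small $t$ and $0<\eta<1$, \eqref{eq:decay} gives
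\[
|\hat g(\xi)|\le C\min\{t,\langle\xi\rangle^{-1}\}\langle\xi\rangle^{-\frac{d-1}2}\le Ct^{1-\eta}\langle\xi\rangle^{-\eta-\frac{d-1}2}.
\]
Apply \eqref{eq:bilinear} with $u=(d+1)/2-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $0<\alpha<\alpha_0:=\min\{1,s-(d+1)/2\}$. For a smooth compactly supported probability density $\psi$ on $\R$, an open ball $U$ and small $t$, put
\[
g_t(z)=\frac1t\,\psi\Big(\frac{|z|-r}t\Big),\qquad D^\psi_{t,U}(x)=\int_Ug_t(x-y)\,d\mu(y).
\]
Since $\hat g_t=\int\psi(w)\widehat{\lambda_{r+tw}}\,dw$, \eqref{eq:decay} gives
\[
|\hat g_t(\xi)-\widehat{\lambda_r}(\xi)|\le C\min\{1,t\langle\xi\rangle\}\langle\xi\rangle^{-\frac{d-1}2}\le Ct^\alpha\langle\xi\rangle^{\alpha-\frac{d-1}2}.
\]
Apply \eqref{eq:bilinear} with $u=(d+1)/2+\alpha$ to the difference of two such kernels. Taking for $U'$ the sets where the inner integral is positive and negative, we get
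\[
\big\|D^\psi_{t,U}-D^{\psi'}_{t',U}\big\|_{L^1(\mu)}\le C\max\{t,t'\}^\alpha .
\]
So there is a function $D_U\ge0$, independent of $\psi$, with $\|D^\psi_{t,U}-D_U\|_{L^1(\mu)}\le Ct^\alpha$.

Fix three densities $\psi$: one positive on $[-1,1]$, one supported in $(0,1)$, and one supported in $(-1,0)$. Let $U$ range over the balls with rational centre and radius. By the Borel--Cantelli lemma, almost every $x$ satisfies
\begin{equation}\label{eq:density}
D^\psi_{t,U}(x)=D_U(x)+O(t^\alpha)\qquad\text{along } t=2^{-j},
\end{equation}
for all these $\psi$ and $U$ and all $\alpha<\alpha_0$. Fix such an $x\in A^*$. Constants may now depend on $x$.

If $D_U(x)=0$, the first density gives $\mu(U\cap\Sigma_x(t))=O(t^{1+\alpha})$. By regularity, each compact subset of $K\cap\partial B_x\cap U$ is then covered by $O(t^{1+\alpha-s})$ balls of radius $t$. Hence
\[
\dim(K\cap\partial B_x\cap U)\le s-1-\alpha_0=\max\{s-2,(d-1)/2\}\le\kappa .
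\]
Remove all such balls $U$ from $K\cap\partial B_x$. What remains has dimension greater than $\kappa\ge d-2$, so it is not contained in a hyperplane through $x$. Choose points $y_1,\ldots,y_d$ in it such that the vectors $y_i-x$ form a basis. Choose small rational balls $U_i\ni y_i$. Then $D_{U_i}(x)>0$ for all $i$. Moreover, for each $v$ there are an index $i$ and a sign such that $\pm v\cdot(y-x)\ge c|v|$ for all $y\in U_i$.

Let $v$ be small, and let $t$ be a dyadic number comparable to a sufficiently small multiple of $|v|$. We have $|y-x-v|^2=|y-x|^2-2v\cdot(y-x)+|v|^2$. With the plus sign, every $y\in U_i$ with $r<|y-x|<r+t$ therefore lies in $B_{x+v}\setminus B_x$. With the minus sign, every $y\in U_i$ with $r-t<|y-x|<r$ lies in $B_x\setminus B_{x+v}$. By \eqref{eq:density} for the two one-sided densities, each of these sets has measure at least $ct$.

Thus there is an integer $L=L(x)$ with $\rho(x,x+v)\ge|v|/L$ for all $|v|\le1/L$. The points with a given $L$ in a cube of diameter $1/L$ form an $s$-resolved set. Countably many such sets cover almost all of $A^*$, and Lemma~\ref{lem:general}(b) completes the proof.
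\end{proof}

\end{document}
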